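# Random Reshuffling with Arbitrary Optimizers: Minimax Complexity Bounds for Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard training loop, $n$ samples are shuffled and cut into mini-batches of size $b$ in every epoch, and an optimizer receives one averaged gradient per batch. We determine, up to logarithmic factors in $n$, the best complexity that any optimizer can achieve in this loop on smooth nonconvex finite sums. Let $K=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. The minimax number of gradient evaluations for finding an $\varepsilon$-stationary point, counted in whole epochs, is
$$n+K\min\big\{n,\ n^{3/4}b^{1/2},\ \sqrt{n(b+K)}\big\}.$$
The lower bound holds for all randomized methods, with unlimited memory. In particular, when $b\ge\sqrt n$ and $K\ge n$, no optimizer improves on full-batch gradient descent by more than logarithmic factors. We also determine the complexity when the optimizer chooses the data order. Using each random permutation for two consecutive epochs is then optimal up to logarithmic factors, and it can save a factor $n^{1/4}$.

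## 1 Introduction

Fitting a model to $n$ samples leads to the problem
$$\min_x\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Machine learning libraries divide the work between a data loader and an optimizer. With $m=n/b$ and $f_B:=b^{-1}\sum_{i\in B}f_i$, they interact as follows:
$$\text{one epoch}\ \left[\ \begin{aligned}&\text{shuffle }\{1,\dots,n\}\text{ and cut it into batches }B_1,\dots,B_m\\&\textbf{for }t=1,\dots,m:\ \text{ choose a point }x\text{ and receive }\nabla f_{B_t}(x).\end{aligned}\right.\tag{2}$$
Random reshuffling (RR), its momentum version (RRM), Adam and Muon differ only in how they choose $x$.

Qiu, Ma and Milzarek [1] proved that RRM with fixed momentum needs $O(nK+\sqrt nK^{3/2})$ gradient evaluations, which equals the known bound for plain RR. They propose refined guarantees for Adam-type optimizers as a next step. We answer the question behind this program: what is the best guarantee that *any* optimizer can have in (2)?

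### 1.1 Related work

The bound $O(nK+\sqrt nK^{3/2})$ for RR is due to [2, 3]. Guarantees of order $\varepsilon^{-3}$ are also known for epoch-level momentum [4], Muon [5] and greedily selected orders [6]. In the smooth convex case, Liu [7] showed that RR is never slower than SGD with replacement.

Lower bounds for shuffling, such as [8, 9], concern particular update rules. The survey [10] stresses that all the lower bounds it reviews are algorithm-specific, and it lists the smooth nonconvex case as open even for plain RR.

With free access to individual gradients, SPIDER [11] needs $O(n+\sqrt nK)$ evaluations. Lower bounds under individual smoothness are given in [12], and sampling with replacement without access to indices is studied in [13]. These models do not capture the restriction that a sample is available only once per epoch, and only within a batch average.

| Access | Method | Gradient evaluations | Ref. |
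|---|---|---|---|
| free, $b=1$ | SPIDER | $O(n+\sqrt nK)$ | [11] |
| reshuffling | RR, RRM | $O(nK+\sqrt nK^{3/2})$ | [1–3] |
| reshuffling | best possible | $\tilde\Theta\big(n+K\min\{n,n^{3/4}b^{1/2},\sqrt{n(b+K)}\}\big)$ | Thm. 4.1(a) |
| any order | best possible | $\tilde\Theta\big(n+K\sqrt{n(b+\min\{\sqrt n,K\})}\big)$ | Thm. 4.1(b) |

*Table 1: Complexity bounds for smooth nonconvex finite sums.*

Our proofs borrow several ideas. Chains hidden by random embeddings and clipping come from [14], and smooth weights that locate the end of a chain come from [15]. Identifying samples from their traces in an estimate is the fingerprinting principle of adaptive data analysis [16]. Objectives that record samples in the iterate appear in lower bounds for specific gradient methods [17]. Our algorithm combines Raj's estimator for sampling without replacement [18], the control variates of SVRG [19], and the analysis of normalized steps in [20].

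### 1.2 Contributions

*Minimax complexity.* Under the assumptions of [1], we prove upper and lower bounds for all $n$, $b$ and $K\ge1$. They differ by at most a factor $O(\log^3(2n))$.

*Optimal data order.* We obtain the corresponding result over all orders, including adaptively chosen ones. For $b=1$, random reshuffling is optimal up to logarithmic factors. For large $b$, it is polynomially suboptimal.

*A recording mechanism for arbitrary algorithms.* We construct a smooth objective on which every method must record the samples it has used in order to make progress. The next descent direction is then visible only in those samples.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$. A subscript $B$ on a family indexed by $i$ denotes its average over $i\in B$, and $\mathbf 1_B$ is the indicator vector of $B$. The letters $C,c$ denote positive absolute constants.

Matrix-valued variables carry the Frobenius norm, and linear maps carry the operator norm. For symmetric $X$, we write $X=X^+-X^-$ for its decomposition into orthogonal positive semidefinite (PSD) parts. The maps $X\mapsto X^\pm$ are $1$-Lipschitz.

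## 2 Algorithms and assumptions

We assume that $m=n/b$ is an integer and that $K=L\Delta/\varepsilon^2\ge1$.

**Assumption 2.1.** Every $f_i$ has an $L$-Lipschitz gradient and satisfies $f_i\ge\bar f$, where $f(0)-\bar f\le\Delta$.

An *optimizer* is any measurable, possibly randomized rule that selects the query points in (2) and an output $\hat x$. It may use all previous gradients and batch indices. We consider two models for the order.

- **Reshuffling.** The permutations are independent and uniform.
- **Free order.** The optimizer selects each batch from the samples not yet used in the current epoch.

Let $T_{\rm RR}$ and $T_{\rm free}$ be the least number $T\ge1$ of epochs for which, in every dimension, some optimizer guarantees
$$\mathbb P(\|\nabla f(\hat x)\|\le\varepsilon)\ge\tfrac12$$
under Assumption 2.1. The lower bounds remain valid if the values $f_B(x)$ are returned too, and if all permutations are announced in advance.

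## 3 Challenges and basic properties

### 3.1 Challenges and motivation

For this informal discussion, take $L=\varepsilon=1$. Suppose that a method makes $s$ unit steps per epoch and averages $h$ samples per step.

- *Used samples cannot be revisited.* They form a fraction $sh/n$ of the data, and their gradients can change by $s$ during the epoch. They can therefore conceal a unit gradient once $s^2h\gtrsim n$.
- *Large batches delay variance reduction.* Recovering individual gradients from batch averages takes about $b$ epochs. In this time the method travels a distance $sb$, so it faces noise of variance $(sb)^2$. Together with $s^2h\approx n$, this gives $h\approx b\sqrt n$.
- *The objective does not know the permutation.* It has to read the used samples from the query point. Their traces are tiny, and an optimizer can try to erase them. We amplify the traces by repeated tensor squaring, which does not reveal how to remove them. PSD forces prevent this mechanism from creating stationary points.

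### 3.2 Corrected estimator and descent-type property

Let $\bar h\le n$ be a multiple of $b$, let $s=\lfloor\sqrt{n/\bar h}\rfloor$, and let $\eta>0$. Fix a point $x_1$ and vectors $a_i$ with $\sum_ia_i=0$. Let $S_1,\dots,S_s$ be the first $s$ blocks of length $\bar h$ of a fresh uniform permutation. A *moving epoch* computes, for $j=1,\dots,s$,
$$d_j=\frac1{\bar h}\sum_{i\in S_j}(\nabla f_i(x_j)-a_i),\qquad g_j=\Big(1-\frac{(j-1)\bar h}n\Big)d_j+\frac{\bar h}n\sum_{l<j}d_l,\qquad x_{j+1}=x_j-\eta\frac{g_j}{\|g_j\|}.\tag{3}$$
It does not move if $g_j=0$, and it ignores the remaining batches.

**Proposition 3.1 (Descent-type property).** Let $V(x)=\frac1n\sum_i\|\nabla f_i(x)-a_i-\nabla f(x)\|^2$. Then
$$f(x_{j+1})\le f(x_j)-\eta\|\nabla f(x_j)\|+2\eta\|g_j-\nabla f(x_j)\|+\tfrac12L\eta^2,\tag{4}$$
$$\mathbb E\|g_j-\nabla f(x_j)\|\le L\eta+\sqrt{\mathbb EV(x_j)/\bar h}.\tag{5}$$

*Proof.* Inequality (4) follows from smoothness and $\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|$.

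Given $S_1,\dots,S_{j-1}$, the block $S_j$ is uniform among the unused samples. The conditional variance of $g_j$ is thus at most $V(x_j)/\bar h$. Its conditional bias is
$$\frac1n\sum_{l<j}\sum_{i\in S_l}\big(\nabla f_i(x_l)-\nabla f_i(x_j)\big),$$
which has norm at most $(s\bar h/n)Ls\eta\le L\eta$. ∎

### 3.3 Recording registers and the hard instance

The construction has integer parameters $s,w,P\ge1$ and a noise level $\sigma$. For a sufficiently large $C_*$, we require
$$s\ge C_*\log(2n),\qquad s^2\max\{b,\sigma^2\}\ge C_*n,\qquad1\le\sigma\le\min\{sw,\sqrt n\}.\tag{6}$$
Fix a smooth nondecreasing $\theta:\mathbb R\to[0,1]$ with $\theta=0$ on $(-\infty,\frac14]$ and $\theta=1$ on $[\frac12,\infty)$. Put $C_0=1+32\|\theta'\|_\infty$. We use four elementary maps.

*Clipping.* Let $\rho_r(x)=r\varrho(\|x\|/r)\,x/\|x\|$. Here $\varrho\le2$ is smooth, concave, nondecreasing and eventually constant, with $\varrho(t)=t$ on $[0,1]$. Then $\|D\rho_r\|\le1$ and $\|D^2\rho_r\|\le C/r$. Moreover, $D\rho_r(x)=\kappa I+\kappa'xx^\top$, where $\kappa\in(0,1]$ is nondecreasing in $r$.

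*Selectors.* For $q\in[0,1]^N$, let
$$\operatorname{Sel}_j(q)=\theta\Big(\tfrac12-\sum_{l<j}q_l^2-(1-q_j)^2\Big).$$
A nonzero value forces $q_j>\frac12$ and $q_l<\frac12$ for all $l<j$. Hence at most one selector is nonzero.

*Ramps.* For a symmetric matrix $X$, possibly of size $1\times1$, let
$$R_r(X)=\int_0^{\|X^-\|}\theta(t)\,dt-\int_0^{\|X^+\|}\theta(t)\big(1-\theta(t-r-1)\big)\,dt.$$
Then $R_r\ge-r-2$, and $R_r(X)=0$ for $\|X\|\le\frac14$. The matrix $-\nabla R_r(X)$ is a nonnegative combination of $X^+$ and $X^-$, and it is $C$-Lipschitz in $X$. Its norm is at most $\sqrt2$, and at least $1$ whenever $\|X^-\|\ge\frac12$ or $\frac12\le\|X^+\|\le r+1$.

*The reader.* Let $\mathcal L=\{0\}\cup([n+1]\times2^{[n]})$ be a set of *labels*. The label $(l,U)$ *records* the set $U$, and the label $0$ records $\emptyset$. For $y\in\mathbb R^n$ and $\gamma=1/(8C_0n(n+2))$, define
$$\psi_{l,U}(y)=\prod_{i\in U}\theta(y_i/\gamma-l)\prod_{i\notin U}\theta(l-y_i/\gamma),\qquad\Phi(y)=\frac{\sum_{l,U}\psi_{l,U}(y)\,e_{l,U}}{\sum_{l,U}\psi_{l,U}(y)}\in\mathbb R^{\mathcal L}.$$
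For each $l$, at most one $\psi_{l,U}(y)$ is nonzero. One of the $n+1$ intervals $(l-\frac12,l+\frac12)$ contains no $y_i/\gamma$, so the denominator is at least $1$. Thus $\Phi(y)$ is a probability vector with at most $n+1$ nonzero entries, and its first two derivatives are bounded by $(2n)^C$. Every label in its support satisfies
$$\{i:y_i\ge(n+1)\gamma\}\subseteq U\subseteq\{i:y_i>\gamma\}.\tag{7}$$

**Definition 3.2 (Stage).** A stage consists of $s$ *links*. Its variables are the following:

- a vector $z$ in a space containing orthonormal vectors $v_j,\zeta_{ij}$ for $i\in[n]$, $j\in[s]$;
- *registers* $X_j\in\mathcal X_j$, where $\mathcal X_0=\mathbb R$ and $\mathcal X_j=\operatorname{Sym}(\mathcal X_{j-1}\otimes\mathbb R^{\mathcal L})$;
- a scalar *key* $\tau$.

Here $\operatorname{Sym}(E)\subseteq E\otimes E$ is the space of symmetric matrices on $E$. The registers have *lengths* $r_j=1$ for $j<s$ and $r_s=s$. With $X_0=1$ and a small $\delta>0$, put
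$$\chi_j=\operatorname{Sel}_j\big((1-\theta(\|X_l^+\|-r_l))_{l\le s}\big),\qquad\Phi_j(z)=\Phi\big((\langle\zeta_{ij},z\rangle)_{i\le n}\big),$$
$$u_j=\rho_1(X_{j-1})\otimes(e_0+\delta\Phi_j(z)),$$
$$\varphi_{ij}=\langle v_j+\zeta_{ij},z\rangle+\theta(\langle v_j,z\rangle)\big(16+\langle u_j\otimes u_j,\rho_1(X_j)\rangle\big).$$
The last bracket lies in $[0,32]$.

The space $\mathcal X_s$ lies in a tensor product of copies of $\mathbb R^{\mathcal L}$, with $2^{s-j+1}$ copies belonging to link $j$. Its coordinates are indexed by tuples $\lambda$ of labels. Let $U(\lambda)$ be the union of the sets recorded by these labels, and call $\lambda$ *heavy* if $|U(\lambda)|\ge n/s$. For $X\in\mathcal X_s\setminus\{0\}$, define
$$Q(X)=\sum_{\lambda\text{ not heavy}}\frac{X_\lambda^2}{\|X\|^2},\qquad M_i(X)=\theta(Q)+\frac{1-\theta(Q)}{1-Q}\sum_{\substack{\lambda\text{ heavy}\\i\in U(\lambda)}}\frac n{|U(\lambda)|}\frac{X_\lambda^2}{\|X\|^2},$$
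where the second term is zero if $Q\ge\frac12$. Then $0\le M_i\le1+2s$ and $\frac1n\sum_iM_i=1$. The stage functions are
$$G_i=A\sum_{j}R_{r_j}(X_j)-\sum_j\chi_j\varphi_{ij}+s\,\theta\Big(\frac{\|X_s^+\|}s\Big)\Big[M_i(X_s)\big(2-\rho_1(\tau/s)\big)-4\Big].\tag{8}$$

The last term of (8) averages to $-s\theta(\|X_s^+\|/s)(2+\rho_1(\tau/s))$. Once $X_s^+$ is large, it pushes the key forward. If $Q(X_s)\le\frac14$, only recorded samples carry this force.

**Definition 3.3 (Instance).** Let $\ell=\lceil\log_2m\rceil+1$. Take $P$ stages and group them into *phases* of $w\ell$ consecutive stages; the last phase may be shorter. The key $\tau_a$ of stage $a$ has length $r^a=s$, except that $r^{a_p}=\max\{s,\sigma\}$ for the last stage $a_p$ of each phase $p$. Set
$$\mu_a=\operatorname{Sel}_a\big((1-\theta(\tau_l/r^l))_l\big),\qquad\nu_p=\operatorname{Sel}_p\big((1-\theta(2\tau_{a_l}/r^{a_l}))_l\big).$$
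All stages share the variable $z$. It lies in a space $Y$ with orthonormal basis $\{v_j^a,\zeta_{ij}^a,\xi_i^p\}$.

Let $\beta$ range over all registers and keys, with space $\mathcal X_\beta$ and length $r_\beta$. The optimization variable $x$ consists of blocks $x_0$ and $x_\beta$, each in $\mathbb R^d$. Draw independent matrices $J_0:Y\to\mathbb R^d$ and $J_\beta:\mathcal X_\beta\oplus\mathbb R^n\to\mathbb R^d$ with independent $N(0,1/d)$ entries. The *hidden variables* are
$$z=J_0^\top\rho_{D_0}(x_0),\qquad(X_\beta,\omega_\beta)=J_\beta^\top\rho_{D_\beta}(x_\beta),$$
where $X_\beta=\tau_a$ if $\beta$ is the key of stage $a$. Finally, define
$$f_i(x)=\tfrac12\|x_0\|^2+\tfrac12\sum_\beta\max\{\|x_\beta\|-4r_\beta,0\}^2+A'\sum_aR_{r^a}(\tau_a)+\sum_a\mu_aG_i^a+c_0N_i(x),\tag{9}$$
$$N_i(x)=\sigma\sum_p\nu_p\langle J_0\xi_i^p,\rho_{\sigma D_0}(x_0)\rangle+\frac1s\sum_a\mu_a\sum_{\beta\text{ in stage }a}\omega_{\beta,i}.$$

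The radii are $D_0=2C_0+5$, $D_\beta=4r_\beta+4A$ for registers, and $D_\beta=4r_\beta+4A'$ for keys. The absolute constants are chosen in this order: $A$ large, $A'$ large, $c_0$ small, the exponent in $\delta=(2n)^{-C}$ large, and $C_*$ large. We call the embedding *good* if every matrix satisfies $\|J^\top J-I\|\le1/(100(C_0+2))$.

**Proposition 3.4 (Regularity and large gradients).** There is an absolute constant $C_1$ such that, for every good embedding:

(a) each $f_i$ is $C_1$-smooth, $f(0)=0$, and $f_i\ge-C_1(Ps+\sigma^2)$;

(b) $\|\nabla f(x)\|\ge1/100$ whenever $|\tau_P|<\frac14$.

**Proposition 3.5 (Slow progress).** Let $P=8T\ell+1$. Suppose either that $w=1$, or that reshuffling is used and $w\le b/(C_2\log^2(2n))$, with $C_2$ from Lemma A.2. There is a dimension $d$ such that, for every optimizer running $T$ epochs, the following holds with probability at least $0.6$: the embedding is good and the output satisfies $|\tau_P|<\frac14$.

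*Proof sketch.* The noise $\xi$ forces a method to average many samples in order to find $v_j$. Their traces $\zeta_{ij}$ are read by $\Phi_j$ and amplified by the later registers. As a result, $M_i=0$ for every unused sample, and the key stays hidden. Complete proofs of both propositions are in Appendices C and D.

## 4 Iteration complexity

**Theorem 4.1 (Minimax complexity).** Let
$$h_{\rm RR}=\min\{n,\ b\sqrt n,\ b+K\},\qquad h_{\rm free}=\min\{n,\ b+\sqrt n,\ b+K\}.$$

(a) Under reshuffling,
$$\frac{cK\sqrt{h_{\rm RR}/n}}{\log^2(2n)}\ \le\ T_{\rm RR}\ \le\ C\log(2n)\big(1+K\sqrt{h_{\rm RR}/n}\big).$$

(b) With free order,
$$\frac{cK\sqrt{h_{\rm free}/n}}{\log^2(2n)}\ \le\ T_{\rm free}\ \le\ C\big(1+K\sqrt{h_{\rm free}/n}\big).$$
The upper bound in (b) is attained with independent uniform permutations, each used for two consecutive epochs.

*Proof. Step 1: A sufficient error bound.* Set $\eta=\varepsilon/(40L)$ and perform $N=\lceil320K\rceil$ steps of (3), starting from $0$. Number the steps consecutively across epochs, and suppose that
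$$\mathbb E\|g_j-\nabla f(x_j)\|\le2L\eta\quad\text{for all }j.\tag{10}$$
Summing (4) shows that a uniformly chosen iterate satisfies
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta N}+\frac92L\eta\le\frac\varepsilon4.$$
It suffices to bound the expected number of epochs. Indeed, stopping after four times that bound leaves success probability at least $\frac12$, by two applications of Markov's inequality.

*Step 2: Choice of the control variates.* There are $\lceil N/s\rceil=O(1+K\sqrt{\bar h/n})$ moving epochs. If $\bar h=n$, then $g_j$ is the exact gradient and (10) holds. In each case below, $\bar h$ is the stated target rounded up to a multiple of $b$. If this reaches $n$, we use exact gradients instead.

*Target $6400K$.* Take $a_i=0$. Assumption 2.1 gives $\|\nabla f_i\|^2\le2L(f_i-\bar f)$, so $V\le2L(f-\bar f)$. If (10) holds before step $j$, then (4) gives
$$\mathbb Ef(x_j)-\bar f\le\Delta+\tfrac92NL\eta^2\le2\Delta.$$
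Hence $\mathbb EV(x_j)/\bar h\le L^2\eta^2$, and (5) proves (10) by induction.

*Target $b\sqrt n$, used only if $b\sqrt n\le b+K$.* Before each group of $b$ moving epochs, query the current point $\tilde x$ for whole epochs until the batch indicators span $\mathbb R^n$. By Lemma A.2(a), this takes $O(b\log(2n))$ epochs in expectation. It determines all the vectors $a_i=\nabla f_i(\tilde x)-\nabla f(\tilde x)$. Within the group,
$$V(x_j)\le L^2\|x_j-\tilde x\|^2\le(Lbs\eta)^2\le\bar hL^2\eta^2,$$
because $b^2s^2\le b^2n/\bar h\le\bar h$. Thus (10) holds. Since $n\ge2$ and $K\ge b(\sqrt n-1)$, we have $b=O(N/s)$. The total cost is therefore $O(\log(2n)N/s)$ epochs.

*Target $\sqrt n$, with each permutation used twice.* In the first epoch of a pair, query the current point $\tilde x$, which is independent of the permutation. This gives the batch averages of $a_i=\nabla f_i(\tilde x)-\nabla f(\tilde x)$ that (3) needs in the second epoch. Now $V(x_j)\le(Ls\eta)^2\le\bar hL^2\eta^2$, so (10) holds again.

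Taking the best available case proves both upper bounds.

*Step 3: Lower bounds.* For (a), let $h=h_{\rm RR}$ and $w=\max\{1,\lfloor b/(C_2\log^2(2n))\rfloor\}$. For (b), let $h=h_{\rm free}$ and $w=1$. Suppose that $1\le T\le cK\sqrt{h/n}/\log^2(2n)$. With $c_1=1/(400C_1)$ and a large $C_3$, set
$$s=\big\lceil C_3\log(2n)\sqrt{n/h}\,\big\rceil,\qquad\sigma=\min\{sw,\sqrt n,c_1\sqrt K\},\qquad P=8T\ell+1.$$
For small $c$, the assumption on $T$ forces $c_1\sqrt K\ge1$. It remains to check the middle inequality in (6).

- If $\sigma=\sqrt n$ or $\sigma=c_1\sqrt K$, it follows from $h\le\min\{n,b+K\}$.
- If $\sigma=sw$ in (a), then $w\ge b/(2C_2\log^2(2n))$ and $h\le b\sqrt n$ give $s^4w^2\ge C_*n$.
- If $\sigma=s$ in (b), then $h\le b+\sqrt n$ gives $\max\{s^2b,s^4\}\ge C_*n$.

By Propositions 3.4 and 3.5 and averaging, there is a fixed good embedding for which the output has gradient norm at least $1/100$ with probability at least $0.6$.

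Now replace $f_i$ by $(L\kappa^2/C_1)f_i(x/\kappa)$, where $\kappa=200C_1\varepsilon/L$. The new components are $L$-smooth, and the gradient bound becomes $2\varepsilon$. Their initial gap is at most $4\cdot10^4C_1^2(Ps+\sigma^2)\varepsilon^2/L$, which is at most $\Delta$ for small $c$. Hence $T$ epochs do not suffice. ∎

**Remark 4.2 (Discussion of the complexity results).** We suppress logarithmic factors.

- *The two terms in the bound for RRM.* If $b\le K\le\min\{n,b\sqrt n\}$, the optimal cost is $n+\sqrt nK^{3/2}$. In this range the $\sqrt n\varepsilon^{-3}$ term of [1] is unavoidable. The larger $n\varepsilon^{-2}$ term is removed by (3) with $a_i=0$, which stores a constant number of vectors.
- *A threshold in the batch size.* For $K\ge n$, the best possible speedup over full-batch gradient descent is $\max\{1,(n/b^2)^{1/4}\}$. It disappears at $b=\sqrt n$. At that batch size, using each permutation twice restores a speedup of $n^{1/4}$.
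- *The cost of visiting each sample once per epoch.* For $b=1$ and $K\ge\sqrt n$, the optimal cost is $n^{3/4}K$, compared with $\sqrt nK$ under free access. No rule for ordering the data closes this gap.

## 5 Conclusion and future directions

We have characterized the complexity of the shuffled training loop on smooth nonconvex finite sums, for every batch size and accuracy, up to logarithmic factors in $n$.

Three limitations suggest further work. The logarithmic gaps remain. The hard instance has very large dimension, and our compactness argument gives no explicit bound on it, so smaller dimensions may allow better rates. Finally, methods that evaluate a batch at two points during one visit fall outside (2) and are not covered by the lower bound.

## Appendix A. Preparatory tools

The first lemma uses the standard Gaussian conditioning technique; see, e.g., [21].

**Lemma A.1 (Approximate spans).** Let $J\in\mathbb R^{d\times q}$ have independent $N(0,1/d)$ entries. For $t=1,\dots,N$, an observer adaptively chooses $x^t$ and learns $J^\top x^t$, then chooses $c^t$ and learns $Jc^t$. Let $E_t=\operatorname{span}\{c^k:k<t\}$. With probability at least $1-Nq/(d\vartheta^2)$,
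$$\operatorname{dist}(J^\top x^t,E_t)\le\vartheta\|x^t\|\quad\text{for all }t.$$

*Proof.* Apply Gram–Schmidt to the queries, obtaining vectors $y^t$ of norm $1$ or $0$. Let $\Pi_t$ project onto $E_t^\perp$. The linear functionals of $J$ that make up $\Pi_tJ^\top y^t$ are orthogonal to all earlier measurements. Conditionally on the past, they are centered Gaussians, and $\mathbb E\|\Pi_tJ^\top y^t\|^2\le q/d$. Since the spaces $E_t$ increase,
$$\|\Pi_tJ^\top x^t\|^2\le\|x^t\|^2\sum_{k\le N}\|\Pi_kJ^\top y^k\|^2.$$
Markov's inequality completes the proof. ∎

We also use the matrix Bernstein inequality for permutations [22, Corollary 10.3]. Let $(A_{jk})_{j,k\le n}$ be symmetric $D\times D$ matrices with $\sum_{j,k}A_{jk}=0$ and operator norms at most $R$. Put $v=n^{-1}\|\sum_{j,k}A_{jk}^2\|$. For a uniform permutation $\pi$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jA_{j\pi(j)}\Big)\ge t\Big)\le D\exp\Big(-\frac{ct^2}{v+Rt}\Big).\tag{11}$$

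**Lemma A.2 (Random batches).** Let $Z\in\mathbb R^{n\times m}$ have columns $\mathbf 1_{B_t}/\sqrt b$, for the batches of a uniform permutation.

(a) If $m\ge2$, the expected number of reshuffled epochs until the batch indicators span $\mathbb R^n$ is $O(b\log(2n))$.

(b) There is a constant $C_2$ with the following property. Let $1\le w\le b/(C_2\log^2(2n))$, and let $\Pi$ be a fixed orthogonal projection with $\Pi\mathbf 1=0$ and rank at most $wm$. Then $\mathbb P(\|\Pi Z\|>\frac12)\le1/w$.

*Proof.* (a) After one epoch, the span contains $\mathbf 1$. Let $\Pi$ project onto the orthogonal complement of the current span, and let $r$ be its rank. Since $\|\Pi Z\|\le1$, the next epoch reduces $r$ in expectation by
$$\mathbb E\operatorname{rank}(\Pi Z)\ge\mathbb E\|\Pi Z\|_F^2=\frac{r(n-b)}{b(n-1)}\ge\frac r{2b}.$$
After $k$ further epochs, $\mathbb P(r>0)\le n(1-\frac1{2b})^k$. Summing the minimum of this bound and $1$ proves the claim.

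(b) We have $\Pi Z=b^{-1/2}\sum_j\Pi e_{\pi(j)}e_{\lceil j/b\rceil}^\top$. Apply (11) to the symmetric dilations of the matrices $b^{-1/2}\Pi e_ke_{\lceil j/b\rceil}^\top$. They sum to zero, and we may take $D\le2n$, $R=b^{-1/2}$ and
$$v\le\max\{1/b,\operatorname{rank}(\Pi)/n\}\le w/b.$$
For large $C_2$, the resulting probability is at most $1/n\le1/w$. ∎

## Appendix B. Key lemma

Fix a stage and its phase, and omit their superscripts. Let $B_1,\dots,B_{t_0}$ be disjoint batches. Let $\mathcal O\subseteq Y$ be a subspace orthogonal to all $v_j$ and $\zeta_{ij}$ of this stage, such that
$$\operatorname{dist}\Big(\sum_{k<t_0}\alpha_k\xi_{B_k},\mathcal O\Big)^2\ge\frac{3\|\alpha\|^2}{8b}\quad\text{for all }\alpha.\tag{12}$$

Consider values $z^t$ and $(X_\beta^t,\omega_\beta^t)$ of the stage's hidden variables, for $t\le t_0$, with norms at most $3D_0$ and $3D_\beta$. Write $\nabla G^k$ for the gradient of $G_{B_k}$ at the $k$-th point. We call this sequence *$\vartheta$-admissible* if there are numbers $\kappa_k\in[0,1]$ such that, for all $t$ and $\beta$,
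$$\begin{aligned}\operatorname{dist}\big(z^t,\ \mathcal O+\operatorname{span}\{\kappa_k\nabla_zG^k+c_0\sigma\xi_{B_k}:k<t\}\big)&\le\vartheta,\\\operatorname{dist}\big((X_\beta^t,\omega_\beta^t),\ \operatorname{span}\{(\nabla_{X_\beta}G^k,\tfrac{c_0}{sb}\mathbf 1_{B_k}):k<t\}\big)&\le\vartheta.\end{aligned}\tag{13}$$

**Lemma B.1 (The key stays hidden).** There is $\vartheta\in(0,\frac14)$ such that every $\vartheta$-admissible sequence satisfies $|\tau^t|<\frac14$ for all $t\le t_0$.

*Proof.* In Steps 1–3 we take $\vartheta=0$ and show that $\tau^t=0$.

*Step 1: Every link records many used samples.* At the $k$-th point, at most one weight $\chi_j$ is nonzero. Denote its index by $j_k$, chosen arbitrarily if all weights vanish. By (8) and (13),
$$z^t=o+\sum_{k<t}\alpha_k\Big[\tilde\kappa_k\big(\lambda_kv_{j_k}+\zeta_{B_kj_k}+e^k\big)-c_0\sigma\xi_{B_k}\Big].$$
Here $o\in\mathcal O$, $\tilde\kappa_k\in[0,1]$ and $\lambda_k\in[1,C_0]$. The vector $e^k$ comes from differentiating $\delta\Phi_{j_k}$. It lies in the span of the $\zeta_{ij}$ and has norm at most $\delta(2n)^C$.

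Project away the $v_j$ and $\zeta_{ij}$. Then (12) and $\|z^t\|\le3D_0$ give $\|\alpha\|\le C\sqrt b/\sigma$. In particular $\|\alpha\|_1\le C\sqrt n$, and our choice of $\delta$ ensures $\sum_k|\alpha_k|\|e^k\|\le\gamma$.

Let $I_j^t$ be the union of the batches $B_k$ with $k<t$ and $j_k=j$. These sets are disjoint for different $j$. Up to an error of at most $\gamma$, the coordinate $\langle\zeta_{ij},z^t\rangle$ equals $\alpha_k\tilde\kappa_k/b$ if $i\in B_k\subseteq I_j^t$, and it equals zero if $i\notin I_j^t$.

Suppose that $\langle v_j,z^t\rangle>\frac14$, and put
$$S=\{k<t:\ j_k=j,\ \alpha_k\tilde\kappa_k\ge1/(8C_0m)\}.$$
Indices outside $S$ contribute at most $\frac18$ to $\langle v_j,z^t\rangle$. Hence $C_0\sqrt{|S|}\,\|\alpha\|>\frac18$, and $b|S|\ge c\max\{b,\sigma^2\}$. For $k\in S$ and $i\in B_k$, we have
$$\langle\zeta_{ij},z^t\rangle\ge\frac1{8C_0n}-\gamma=(n+1)\gamma.$$
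By (7), every label in the support of $\Phi_j(z^t)$ therefore records a set $U$ with
$$U\subseteq I_j^t,\qquad|U|\ge c\max\{b,\sigma^2\}.\tag{14}$$

*Step 2: Linear combinations cannot erase the record.* Define
$$V_j^t=\operatorname{span}\{e_0+\delta\Phi_j(z^k):\ k<t,\ \langle v_j,z^k\rangle>\tfrac14\},$$
and let $W_0^t=\mathbb R$ and $W_j^t=\operatorname{Sym}(W_{j-1}^t\otimes V_j^t)$. We claim that
$$M_i(X)=0\quad\text{for all }X\in W_s^t\setminus\{0\}\text{ and }i\in B_t.\tag{15}$$

Every vector in $V_j^t$ has the form $ae_0+\delta\phi$, where $\phi\perp e_0$, the entries of $\phi$ sum to $a$, and $\phi$ has at most $n(n+1)$ nonzero entries. Thus $a^2\le n(n+1)\|\phi\|^2$. Consequently, the projection of $e_0$ onto $V_j^t$ has squared norm at most $1-\delta^2/(3n^2)$. The projection of $e_0^{\otimes N}$ onto $(V_j^t)^{\otimes N}$ then has squared norm at most $\exp(-N\delta^2/(3n^2))$.

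Let $X\in W_s^t$ have norm one. After reordering factors, $X$ lies in $\bigotimes_j(V_j^t)^{\otimes N_j}$, where $N_j=2^{s-j+1}$. Regard the numbers $X_\lambda^2$ as a probability distribution on tuples. The probability that all labels of link $j$ equal $0$ is at most $\exp(-N_j\delta^2/(3n^2))$. By the first condition in (6), the sum of these probabilities over $j\le s/2$ is at most $\frac14$.

Every other tuple in the support of $X$ has a nonzero label for each $j\le s/2$. By (14), the disjointness of the $I_j^t$, and the second condition in (6), such a tuple satisfies
$$|U(\lambda)|\ge c\lfloor s/2\rfloor\max\{b,\sigma^2\}\ge n/s.$$
Thus $Q(X)\le\frac14$. Moreover, every tuple in the support records only samples from $B_1,\dots,B_{t-1}$. This proves (15).

*Step 3: The registers remain in these subspaces.* We show by induction that $X_j^t\in W_j^t$ and $\tau^t=0$. All these variables vanish for $t=1$. Assume the claim at time $t$.

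If $X_s^t=0$, the last term of (8) vanishes in a neighborhood of the $t$-th point. Otherwise (15) applies, and $M_i\ge0$ gives $\nabla M_i(X_s^t)=0$ for $i\in B_t$. In both cases $\partial_\tau G^t=0$.

The gradient $\nabla_{X_j}G^t$ is a linear combination of three kinds of terms.

- The matrices $(X_j^t)^\pm$ belong to $W_j^t$.
- The matrix $u_j\otimes u_j$ occurs only if $\langle v_j,z^t\rangle>\frac14$, and it then belongs to $W_j^{t+1}$.
- For $j<s$, the vector $\rho_1(X_{j+1}^t)u_{j+1}\in W_j^t\otimes V_{j+1}^t$ is contracted in its second factor. The result belongs to $W_j^t$.

The spaces $W_j^t$ increase with $t$, so (13) completes the induction.

*Step 4: Positive tolerance.* Suppose that the lemma fails for a sequence $\vartheta\to0$. The nearest points in (13) have uniformly bounded coefficients. In the first line this follows from (12), and in the second from the orthogonality of the vectors $\mathbf 1_{B_k}$.

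Pass to a subsequence along which the points, the coefficients, the components in $\mathcal O$ and the $\kappa_k$ converge. Since the $\nabla G_i$ are continuous, the limit is $0$-admissible. It has $|\tau^t|\ge\frac14$ for some $t$, contradicting Step 3. ∎

## Appendix C. Proof of Proposition 3.4

*Part (a).* The hidden variables lie in balls of radii $3D_0$ and $3D_\beta$. We first estimate derivatives on the product of these balls.

Suppose that each argument of a selector depends on a separate block, with gradient $O(1/r)$ and gradient Lipschitz constant $O(1/r^2)$. Then the selector satisfies the same bounds. Indeed, the sum of squares in its definition is block-separable, and the gradient of this sum is $O(1/r)$ wherever the sum is at most $\frac14$. This applies to $\chi_j$, $\mu_a$ and $\nu_p$ with $r=1$, $s$ and $\sigma$, respectively. Summing terms with disjoint supports at most doubles a gradient Lipschitz constant.

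By the choice of $\delta$, each $\varphi_{ij}$ and its first two derivatives are $O(1)$. The last term of (8) is $s^2$ times a function of $(X_s/s,\tau/s)$ whose value, gradient and gradient Lipschitz constant are $O(1)$. Here we use that the quadratic forms in $M_i$ have norm at most $s$, and that $\|X_s\|\ge s/4$ on the support of this term. Therefore
$$|G_i|\le Cs^2,\quad\|\nabla G_i\|\le Cs,\quad\operatorname{Lip}(\nabla G_i)\le C,\quad G_i\ge-Cs,\quad\Big|\frac1n\sum_iG_i\Big|\le Cs.\tag{16}$$

The product rule shows that $\sum_a\mu_aG_i^a$ and $N_i$ are $O(1)$-smooth in the clipped variables. In each clipped block, their gradients are at most a constant times the clipping radius. Composition with the clipping maps therefore preserves $O(1)$-smoothness. The same holds for the key ramps, and the quadratic terms in (9) are $1$-smooth.

Clearly $f(0)=0$. The lower bound on $f_i$ follows from (16), $|N_i|\le C\sigma^2$, and $\sum_ar^a\le2Ps+\sigma$.

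*Part (b).* Suppose that $|\tau_P|<\frac14$ and $\|\nabla f(x)\|<1/100$. Since $\|n^{-1}\sum_i\xi_i^p\|=n^{-1/2}$ and $\sigma\le\sqrt n$, the average of the terms $c_0N_i$ has gradient at most $1/100$ for small $c_0$.

Let the *forces* $F_0$ and $F_\beta$ be the negative gradients of
$$A'\sum_aR_{r^a}(\tau_a)+\sum_a\mu_a\frac1n\sum_iG_i^a$$
with respect to $z$ and $X_\beta$. Choose $A$ so that, on any one register, the averaged second and third terms of (8) each contribute a force of at most $A/20$. By (16), we can then choose $A'$ so that differentiating the weights $\mu_a$ contributes at most $A'/20$ on any key.

The forces on $z$, on a register and on a key are bounded by $C_0+2$, $3A$ and $3A'$, respectively. The gradients of the quadratic terms in (9) must balance them up to $1/50$. Hence $\|x_0\|\le D_0$ and $\|x_\beta\|\le D_\beta$, so these blocks are not clipped, and
$$\|x_0-J_0F_0\|\le\tfrac1{50},\qquad\|\kappa_\beta x_\beta-J_\beta(F_\beta,0)\|\le\tfrac1{50}.\tag{17}$$
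Here $\kappa_\beta\ge0$, and $\kappa_\beta=0$ unless $\|x_\beta\|>4r_\beta$.

We claim that the following situation is impossible:
$$\|X_\beta^+\|\le r_\beta+1,\qquad F_\beta=H+E,\qquad H\succeq0,\qquad\|H\|\ge1,\qquad\|E\|\le\|H\|/20.\tag{18}$$
Indeed, (17) and goodness of the embedding would give $0<\kappa_\beta\|x_\beta\|\le1.1\|H\|$ and $\|\kappa_\beta X_\beta-H\|\le0.1\|H\|$. Thus $\|X_\beta^+\|\ge\frac9{11}\|x_\beta\|>3r_\beta$, a contradiction. Below we also use that a sum of PSD matrices has norm at least that of each summand.

Let $a$ be the first stage with $\theta(\tau_a/r^a)<1$. It exists because $|\tau_P|<\frac14$. If $|\tau_a|\ge\frac12$, its ramp gives (18). So $|\tau_a|<\frac12$. It follows that $\mu_a=1$, all other stage weights are zero, and all their gradients vanish.

If $\|X_s^+\|\ge s$ in this stage, the last term of (8) exerts force $1$ on $\tau_a$, which again gives (18). Hence there is a first register $j$ with $\theta(\|X_j^+\|-r_j)<1$. If $\|X_j^+\|\ge\frac12$ or $\|X_j^-\|\ge\frac12$, its ramp gives (18), since the averaged last term of (8) adds only a PSD force. Therefore $\|X_j\|<1$ and $\chi_j=1$. All other link weights are zero, and all their gradients vanish.

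Now $\langle v_j,F_0\rangle\ge1$, so (17) gives $\langle v_j,z\rangle>\frac12$. The force on $X_j$ is then $u_j\otimes u_j$ plus a PSD matrix. Since $\|X_{j-1}\|\ge1$, we have $\|u_j\|\ge1$. This yields (18) with $E=0$, the final contradiction. ∎

## Appendix D. Proof of Proposition 3.5

*Step 1: Assigning stages to batches.* Divide each epoch into $\ell$ *windows*. While $r>1$ batches remain, the next $\lfloor r/2\rfloor$ form a window. The last batch forms its own window.

Each epoch receives $\ell$ consecutive stages, one per window, as follows. Consider the next $\ell$ unassigned stages and their phase. Let $O\subseteq\mathbb R^n$ be spanned by $\mathbf 1$ and the batch indicators of the epochs already assigned to this phase. Let $\Pi$ project onto $O\cap\mathbf 1^\perp$, and let $Z$ be the normalized batch matrix of the new epoch.

If $\|\Pi Z\|\le\frac12$, assign these stages. Otherwise, skip to the beginning of the next phase, where $\Pi=0$. For $w=1$, no skip occurs, whatever the order. In the other case, Lemma A.2(b) shows that the last assigned stage has expected index at most $2T\ell$. So stage $P$ is not reached with probability at least $\frac34$.

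Consider a window other than the last of its epoch. Let $\alpha$ be supported on its index set $I$, and let $\alpha'$ be supported on earlier batches of that epoch. At least $|I|$ batches come later. Therefore
$$\operatorname{dist}(Z(\alpha+\alpha'),O)^2\ge\frac34\min_{y\in\mathbb R}\|\alpha+\alpha'-y\mathbf 1\|^2\ge\frac34\min_y\sum_{k\in I}\big[(\alpha_k-y)^2+y^2\big]\ge\frac38\|\alpha\|^2.\tag{19}$$

For a window assigned to stage $a$ in phase $p$, let $\mathcal O$ be spanned by

- all $v_j^{a'}$ and $\zeta_{ij}^{a'}$ with $a'<a$;
- all $\xi_i^{p'}$ with $p'<p$;
- the vectors $\xi_B^p$ for the batches of earlier windows in phase $p$.

Then (19) gives (12). For a window with a single batch, (12) is vacuous. Only finitely many configurations of batches and subspaces occur, so a single $\vartheta$ in Lemma B.1 works for all of them.

*Step 2: Reduction to approximate spans.* Each block of a returned gradient has the form $Jc$ plus a multiple of the same block of the query. The vector $c$, this multiple and the function value are determined by the query and its images under the matrices $J^\top$.

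We can thus apply Lemma A.1 to each block, conditionally on the other matrices and on all randomness of the optimizer and the loader. We treat the output as one additional query. For large $d$, the following holds with probability at least $0.9$: the embedding is good, and every hidden block of every query lies within $\vartheta$ of the span of the earlier vectors $c$ for that block.

*Step 3: Main induction.* Work on the intersection of the events in Steps 1 and 2, which has probability at least $0.65$. We claim that every query in the window assigned to stage $a$ satisfies
$$|\tau_{a'}|<\tfrac14\quad\text{for all }a'\ge a.\tag{20}$$

Consider a query satisfying (20), with batch $B$, and let $p$ be the phase of $a$. The weights of all later stages and phases vanish near this query. The ramps and weights have zero derivatives with respect to the keys in (20). Moreover, $\mu_a>0$ implies $\nu_p=1$. The vectors $c$ therefore have the following form.

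- In the blocks of later stages, they vanish.
- In a block $\beta$ of stage $a$, the vector is a multiple of $(\nabla_{X_\beta}G_B^a,\frac{c_0}{sb}\mathbf 1_B)$.
- In block $0$, the vector is, modulo $\mathcal O$, a multiple of $\kappa\nabla_zG_B^a+c_0\sigma\xi_B^p$ for some $\kappa\in[0,1]$.

For the last statement, we use that the scalar factor in $D\rho_r$ is nondecreasing in $r$.

Assume (20) for all previous queries. The vectors from earlier windows lie in $\mathcal O$ in block $0$, and they vanish in the blocks of stages $a'\ge a$. The queries of the current window, up to and including the present one, thus form a $\vartheta$-admissible sequence. Lemma B.1 gives $|\tau_a|<\frac14$. For $a'>a$, the relevant span is $\{0\}$, so $|\tau_{a'}|\le\vartheta$. This proves (20).

In particular, all vectors $c$ in the blocks of stage $P$ vanish. The output therefore satisfies $|\tau_P|\le\vartheta<\frac14$. ∎

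## References

[1] J. Qiu, B. Ma, A. Milzarek. Random reshuffling with momentum: Complexity bounds and last-iterate convergence. arXiv:2404.18452.

[2] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

[3] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. JMLR, 2021.

[4] T. H. Tran, L. M. Nguyen, Q. Tran-Dinh. SMG: A shuffling gradient-based method with momentum. ICML, 2021.

[5] K. Huang, S. Pu, K. H. Johansson. Muon attains $O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124.

[6] Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. NeurIPS, 2022.

[7] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.

[8] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.

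[9] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.

[10] K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798.

[11] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[12] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[13] Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[15] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

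[16] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[17] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT, 2025.

[18] D. Raj. Some estimators in sampling with varying probabilities without replacement. J. Amer. Statist. Assoc., 1956.

[19] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[20] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[21] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[22] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. Ann. Probab., 2014.
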